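# Dynamical Mean-Field Theory of Diagonal Linear Networks: No Truncation, All Times, and a $t^{-3}$ Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical mean-field theory (DMFT) reduces gradient flow on a diagonal linear network to a scalar stochastic process. Nishiyama and Imaizumi proved this reduction for a truncated network on bounded time intervals. We remove the truncation at every depth. For two-layer networks with noisy labels, we show that the reduction holds uniformly over all times, except at the interpolation threshold without weight decay, where uniformity fails. We identify the long-time limit. With weight decay, we prove that the limiting excess loss is asymptotic to an explicit multiple of $t^{-3}$ that does not depend on the initialization scale. All results hold for designs with independent sub-Gaussian entries.

## 1 INTRODUCTION

Diagonal linear networks (DLNs) are among the simplest models in which the parametrization decides what is learned. Nishiyama and Imaizumi (2025), cited below as [NI], derived a DMFT equation for their training when the sample size is proportional to the dimension. From it they predicted the final estimator and the speed of convergence.

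The theorem of [NI] concerns a modified network, whose weights are cut off to make the dynamics globally Lipschitz, and it holds up to a fixed time. The long-time predictions, Results 1 and 2 of [NI], are derived heuristically. Two questions remain.

1. Is the DMFT equation of the actual network well posed, and does it describe training?
2. Does this description hold for all time, and how fast does the loss converge?

**Contributions.**

- **No truncation.** At every depth, the untruncated DMFT equation has a unique global solution, and this solution is the limit of gradient flow (Theorem 1).
- **All times.** For two layers and noisy labels, the convergence is uniform on $[0,\infty)$ if and only if the weight decay $\lambda$ and the aspect ratio $\delta$ satisfy $(\lambda,\delta)\ne(0,1)$. This proves Result 1 of [NI] (Theorem 2).
- **An exact rate.** For $\lambda>0$, [NI] predicts only that convergence is subexponential. We find the exponent and the constant (Theorem 3).

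### 1.1 Related Work

**Dynamical Mean-Field Theory.** The closest result is the theorem of [NI], which extends Celentano et al. (2021). We use the Lipschitz theory of [NI] as an input. Other finite-horizon results include Gerbelot et al. (2024), Dandi et al. (2026) and Nishiyama and Imaizumi (2026).

Long times have been treated under a log-Sobolev inequality (Fan et al., 2025), at large aspect ratio (Han, 2025), and for Gaussian designs under local strong convexity (Bosch, 2026). Our flow has no thermal noise and no dimension-free Lipschitz constant. Its Hessian has no uniform positive lower bound when $\lambda>0$ or $\delta<1$.

We represent the limiting design by a bounded operator. This is a Hilbert-space form of the "Gaussian term plus correction" rule of Bayati and Montanari (2011) and Yang (2020). Chizat et al. (2024) use a related operator limit for deep linear networks.

**Diagonal Linear Networks.** The mirror structure is used by Woodworth et al. (2020), and with weight decay by Jacobs and Burkholz (2024). Berthier and Pillaud-Vivien (2026) use the fact that the dual variable follows a convex gradient flow. Our comparison estimate is the classical one for such flows (Brezis, 1973). García Malaxechebarría et al. (2026) study the different problem of one-pass SGD.

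The static Lasso equations, and the idea of bounding singular values near the support, are due to Bayati and Montanari (2012). Han and Shen (2023) prove universality for the static problem.

## 2 PRELIMINARIES

### 2.1 Notation

We regard vectors in $\mathbb R^d$ and $\mathbb R^n$ as random variables under the uniform measure on their indices. The symbols $E$, $P$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to these measures or their limiting counterparts, never to the randomness of the data. Thus $\|w\|^2=d^{-1}\sum_iw_i^2$, and the adjoint of $X\in\mathbb R^{n\times d}$ is $X^*=(d/n)X^\top$. We write $h^\pm=\max(\pm h,0)$.

A kernel $R(t,s)$, $s\le t$, acts by $(Rh)(t)=\int_0^tR(t,s)h(s)\,ds$. Products of kernels are compositions, and functions of one time act by multiplication. The constants $c,C>0$ do not depend on $d$.

### 2.2 Setup

**Data Model.** We make the assumptions of [NI]. Let $y=Xw^*+\xi$ and $n/d\to\delta\in(0,\infty)$. The entries of $X$ are independent and centered, with variance $1/d$ and sub-Gaussian norm at most $C/\sqrt d$. The pair $(w^*,\xi)$ is independent of $X$. The empirical laws of $w^*$ and $\xi$ converge almost surely to $P_*$ and $P_\xi$ in every Wasserstein distance $W_p$, $p<\infty$. Let $\sigma^2$ be the second moment of $P_\xi$.

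**Network and Training.** For a depth $L\ge2$ and $\lambda\ge0$, set
$$w=\frac{u^L-v^L}{L},\qquad \mathcal L=\frac12\|Xw-y\|^2+\frac\lambda2\big(\|u\|^2+\|v\|^2\big).$$
With $r=Xw-y$ and $g=X^*r$, gradient flow is
$$\dot u=-\tfrac12(u^{L-1}g+\lambda u),\qquad \dot v=-\tfrac12(-v^{L-1}g+\lambda v),\qquad u(0)=v(0)=\alpha>0 .$$
It exists for all time because $\int(\|\dot u\|^2+\|\dot v\|^2)\,dt\le\mathcal L(0)$.

**Mirror Form.** Let $U'=\frac12U^{L-1}$ with $U(0)=\alpha$, and put
$$\phi(\theta)=\frac{U(\theta)^L-U(-\theta)^L}{L},\qquad a(t)=e^{-\lambda Lt/2},\qquad\kappa(t)=e^{-\lambda(L-2)t/2}.$$
Differentiation shows that $(u,v)=e^{-\lambda t/2}(U(\theta),U(-\theta))$, where
$$w=a\,\phi(\theta),\qquad\dot\theta=-\kappa g,\qquad\theta(0)=0. \tag{1}$$
The *link* $\phi$ is an odd increasing bijection from an open interval onto $\mathbb R$. For $L=2$ it is $\alpha^2\sinh\theta$. Its derivative $\frac12(U(\theta)^{2L-2}+U(-\theta)^{2L-2})$ increases with $|\theta|$, and
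$$\phi'\ge\alpha^{2L-2},\qquad c|\phi|\le\phi'\le C(1+\phi^2). \tag{2}$$

## 3 DMFT ANALYSIS

Write $m=w-w^*$ and $D=a\phi'(\theta)$. The DMFT equation consists of (1), now for scalar processes, together with
$$\begin{aligned}
g&=z/\delta+(1-R_f)m,& r&=z'-\xi-R_wr,\\
C_w(t,s)&=E[m(t)m(s)],& C_f(t,s)&=E[r(t)r(s)],\\
R_w(t,s)&=\delta^{-1}E[D(t)\psi(t,s)],& R_f&=R_w-R_wR_f .
\end{aligned}\tag{3}$$
Here $z\sim\mathrm{GP}(0,\delta C_f)$ is independent of $w^*\sim P_*$, and $z'\sim\mathrm{GP}(0,C_w)$ is independent of $\xi\sim P_\xi$. The response $\psi(t,s)=-\delta\,\partial\theta(t)/\partial z(s)$ is defined by
$$\partial_t\psi=-\kappa(1-R_f)D\psi,\qquad\psi(s,s)=\kappa(s).$$
A *solution* on $[0,T]$ is required to have continuous $C_w,C_f$ and bounded measurable $R_w,R_f$. For $L=2$, eliminating $r$ and $\theta$ gives equation (4) of [NI].

For two laws on paths and $T\le\infty$, define
$$\mathsf W_T=\inf_{\text{couplings }(Z,\tilde Z)}\ \sup_{0\le t<T}\big(E|Z(t)-\tilde Z(t)|^2\big)^{1/2}.$$
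A single coupling must serve for all times.

**Theorem 1 (No truncation).** *Let $L\ge2$, $\alpha,\delta>0$ and $\lambda\ge0$. For every $T<\infty$, the DMFT equation has a solution on $[0,T]$, with unique kernels and law. Almost surely, the empirical laws of $(w^*,w,g)$ and $(\xi,r)$ converge in $\mathsf W_T$ to their DMFT laws. The empirical law of $(u,v)$ converges in $W_2$ for the supremum norm on $[0,T]$.*

**Sketch of Proof.** Appendix A identifies the DMFT solution with the flow (1) for a bounded operator between two $L^2$ spaces, so that energy estimates apply to it. We then prove that the response kernels are nonnegative. This bounds them independently of any cutoff.

## 4 LONG-TIME BEHAVIOR

Assume $\sigma>0$ throughout this section.

### 4.1 Uniformity in Time and Fixed Points

We distinguish three cases, each with a scalar map $\Pi$.

| Case | Parameters | $\Pi(Y)$ | Limit of training |
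|---|---|---|---|
| (i) | $\lambda>0$, $L=2$ | $\operatorname{sign}(Y)(\lvert Y\rvert-b)^+$ | Lasso |
| (ii) | $\lambda=0$, $\delta>1$ | $Y$ | least squares |
| (iii) | $\lambda=0$, $\delta<1$ | $(\mathrm{id}+b\phi^{-1})^{-1}(Y)$ | interpolant minimizing $\sum_i\int_0^{w_i}\phi^{-1}$ |

Let $Y=w^*+\tau G$, where $G$ is standard normal and independent of $w^*$. Put $\nu=1-\delta^{-1}E\,\Pi'(Y)$. The parameters $\tau,b>0$ are to satisfy
$$\delta\tau^2=\sigma^2+E(\Pi(Y)-w^*)^2,\qquad b\nu=\lambda. \tag{4}$$
In case (ii), $b$ and the second equation are omitted.

**Theorem 2 (All times).** *In cases (i)–(iii), the following hold.*

1. *Almost surely, the empirical laws of $(w^*,w,g)$ and $(\xi,r)$ converge in $\mathsf W_\infty$.*
2. *Almost surely, for all large $d$ and all $t>0$, the squared distance from $w(t)$ to the estimator in the table is at most $C/t$ in case (i), and at most $Ce^{-ct}$ otherwise.*
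3. *System (4) has a unique solution. The DMFT process converges in $L^2$ as $t\to\infty$, and $(w^*,w(\infty))$ has the law of $(w^*,\Pi(Y))$.*

*If $\lambda=0$ and $\delta=1$, statement 1 is false.*

In particular, the training error $\|r(t)\|^2$ and the test error $\|m(t)\|^2+\sigma^2$ converge uniformly in $t\ge0$. The limits $d\to\infty$ and $t\to\infty$ may be taken in either order, or jointly. The proof is in Appendix B.

### 4.2 Convergence Rates

Let $\mathcal L(t)$ now denote the limiting loss curve, and let $p$ be the density of $Y$.

**Theorem 3 (Rates).** *In case (i),*
$$\lim_{t\to\infty}t^3\big(\mathcal L(t)-\mathcal L(\infty)\big)=\frac{\pi^2}{3}\,\frac{b^2}{\lambda^2}\,\big(p(b)+p(-b)\big).$$
*In cases (ii) and (iii), $\mathcal L(t)-\mathcal L(\infty)\le\mathcal L(0)\exp\big(-2\alpha^{2L-2}(1-\delta^{-1/2})^2t\big)$.*

In case (i), system (4) does not involve $\alpha$. With weight decay, the initialization scale therefore affects neither the final estimator nor the leading term of the excess loss.

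**Sketch of Proof.** At time $t$, the excess loss is carried by the coordinates with $\big||Y|-b\big|$ of order $1/t$. Appendix C uses positivity of the responses to show that their memory decays and that, after rescaling, they solve a logistic equation.

## 5 DISCUSSION

We do not prove the exact exponent that [NI] predicts for $\lambda=0$. Theorem 3 gives only a lower bound on it. For $L\ge3$ with weight decay, the penalty on $w$ is nonconvex and uniformity in time remains open. We have also kept to the constant initialization of the main text of [NI], whereas its truncated theory allows general initial values.

## A PROOF OF THEOREM 1

Constants in this appendix may depend on $T$. Taking $\int_0^t\kappa$ as the time variable preserves (3), with $R(t,s)\,ds$ transformed as a measure. We may therefore assume $\kappa=1$, with $a$ smooth, nonincreasing and valued in $(0,1]$. No time change is needed if $L=2$ or $\lambda=0$.

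### A.1 Finite and Gaussian Designs

A *design* consists of separable spaces $H=L^2(\Omega)$ and $H'=L^2(\Omega')$ over probability spaces, elements $w^*\in H$ and $\xi\in H'$, and a bounded operator $X:H\to H'$. We set $y=Xw^*+\xi$. The data of Section 2 form a *finite design*. Statements about finite designs are meant almost surely for all large $d$.

A design is *Gaussian* if $w^*\sim P_*$, $\xi\sim P_\xi$ and
$$X=I+\delta^{-1/2}J^*,$$
where $I:H\to H'$ and $J:H'\to H$ are linear isometries whose ranges are centered Gaussian families, independent of $\xi$ and $w^*$ respectively. Such designs exist. Put an independent standard Gaussian sequence on each space, and map an orthonormal basis of the other $L^2$ space to it.

**Lemma A.1.** *In finite designs, $\|X\|\le C$, and for every $s<\delta$ there is $c>0$ such that $\|Xh\|\ge c\|h\|$ whenever $P(h\ne0)\le s$. The same holds in Gaussian designs for some $s>0$. For such $s$,*
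$$\|h\|\le C\big(\|Xh\|+\|h1_{A^c}\|\big)\qquad\text{whenever }P(A)\le s. \tag{5}$$

*Proof.* In a Gaussian design, $\|X\|\le1+\delta^{-1/2}$. If $P(h\neq0)\le s$, Hölder's inequality gives $\|J^*h\|\le(3s)^{1/4}\|h\|$, which suffices for small $s$.

For finite designs we use a net argument in the manner of Litvak et al. (2005). Outside an event of probability $Ce^{-cd}$, we have $\|X\|\le C$, and $\|Xh\|\ge\frac12\|h\|$ whenever $P(h\ne0)\le s_0$, for some $s_0>0$ (Vershynin, 2012, Theorems 5.39 and 5.65). For a unit vector $h$, let $h_1=h1\{|h|\le s_0^{-1/2}\}$. Then $P(h\ne h_1)\le s_0$, so $\|Xh\|\ge\frac14$ if $\|h_1\|$ is below a small constant.

For any other unit vector, apply the Berry–Esseen theorem to the entries of $Xh_1$, conditionally on the remaining columns. For fixed $\epsilon>0$ and large $d$, each entry of $Xh$ lies in $[-\epsilon,\epsilon]$ with probability at most $C\epsilon$. Choose $\beta<1$ with $\beta\delta>s$. If $\|Xh\|\le\epsilon$, then at least $\beta n$ entries have modulus at most $\epsilon/\sqrt{1-\beta}$. This has probability at most $2^n(C\epsilon)^{\beta n}$.

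Those of these vectors with $P(h\ne0)\le s$ have a $c\epsilon$-net with at most $2^d(C/\epsilon)^{sd}$ points. For small $\epsilon$ the union bound is exponentially small, and Borel–Cantelli applies.

Finally, (5) follows by applying the lower bound to $h1_A$. ∎

### A.2 Clipped Flows

Choose smooth odd functions $\iota_M$, valued in the domain of $\phi$, with $0\le\iota_M'\le1$ and $\iota_M'$ compactly supported, such that $\iota_M(\theta)=\theta$ when $|\phi(\theta)|\le M$. Put $\iota_\infty=\mathrm{id}$ and $\phi_M=\phi\circ\iota_M$. Then $0\le\phi_M'\le C(1+\phi_M^2)$, uniformly in $M$.

An *$M$-flow* in a design is a solution of (1) with link $\phi_M$, with $r=Xw-y$ and $g=X^*r$, such that $w$ is locally Lipschitz in $H$. It satisfies $\dot w=(\dot a/a)w-Dg$, where $D=a\phi_M'(\theta)$. For $M<\infty$, (1) is a globally Lipschitz equation in $H$, so the $M$-flow exists and is unique.

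**Lemma A.2.** *In finite and Gaussian designs, uniformly in $M\le\infty$ and $t\le T$,*
$$\frac{d}{dt}\|r\|^2+2E[Dg^2]\le\frac{|\dot a|}{2a}\|y\|^2,\qquad\|w(t)\|\le C. \tag{6}$$
*An $M$-flow $\theta$ and an $N$-flow $\tilde\theta$ in the same design satisfy*
$$\sup_{t\le T}\|\theta-\tilde\theta\|^2\le C\sup_{t\le T}\big(\|\theta-\iota_M(\theta)\|+\|\tilde\theta-\iota_N(\tilde\theta)\|\big). \tag{7}$$

*Proof.* The first inequality follows from $\frac d{dt}\|r\|^2=2\langle g,\dot w\rangle$ and $\langle g,w\rangle=\langle r,r+y\rangle\ge-\|y\|^2/4$. It bounds $\|Xw\|$ and $\int_0^TE[Dg^2]$. Since
$$\Big|\frac d{dt}\operatorname{arsinh}\phi_M(\theta)\Big|\le C\sqrt D\,|g|, \tag{8}$$
we get $\|\operatorname{arsinh}w\|\le C$. To bound $\|w\|$, apply (5) with $A=\{|w|>B\}$ for a large constant $B$.

For (7), write $\theta=X^*\eta$ with $\eta=-\int_0^tr$. Then $\frac12\frac d{dt}\|\eta-\tilde\eta\|^2=-\langle\theta-\tilde\theta,w-\tilde w\rangle$. Monotonicity of $\phi$ gives $\langle\iota_M(\theta)-\iota_N(\tilde\theta),w-\tilde w\rangle\ge0$. Add this to the right side, use $\|w-\tilde w\|\le C$, and integrate. ∎

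We use the following case of the known theory.

**Proposition A.3** ([NI], Theorems 3 and 4). *For $M<\infty$, the DMFT equation with link $\phi_M$ has a solution on $[0,T]$. For any finitely many times $t_j$, the empirical laws of $(w^*,(\theta(t_j))_j)$ and $(\xi,(r(t_j))_j)$ under the finite $M$-flow converge almost surely in $W_2$ to their DMFT laws.*

Those theorems cover flows $\dot\theta=p_t(\delta^{-1}X^\top\ell_t(Xw_t(\theta);\xi),\theta)$ whose row-wise maps and their Jacobians are Lipschitz. Take the state $(\theta,w^*)$, with $w_t=(a\phi_M(\theta)-w^*,0)$, $\ell_t(f;\xi)=(f_1-\xi,0)$ and $p_t(g,\cdot)=(-g_1,0)$. By Grönwall's inequality, replacing $1/\delta$ with $d/n$ does not change the limit.

### A.3 Properties of DMFT Solutions

**Lemma A.4.** *Consider a DMFT solution with link $\phi_M$, $M\le\infty$, such that $|R_f|,|R_w|,|C_f|\le B$. The constants below depend on $B$ but not on $M$.*

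*(a) Every moment of $\sup_t|w|$, $\sup_t|\theta|$, $g(t)$, $D(t)$ and $\dot w(t)$ is bounded by a constant.*

*(b) The solution is an $M$-flow in some Gaussian design, with $z=\sqrt\delta Jr$ and $z'=Im$.*

*(c) For two such solutions on the same space,*
$$\sup|R_f-\tilde R_f|+\sup|R_w-\tilde R_w|+\big\|\sup|\psi-\tilde\psi|\big\|\le C\sup_t\|D-\tilde D\|.$$

*Proof.* Suppose $\dot\zeta=-(1-R_f)D_0\zeta+F$ on $[s,T]$, with $D_0\ge0$. Differentiating the left side below and applying Grönwall's inequality gives
$$|\zeta(t)|+\int_s^tD_0|\zeta|\le e^{BT}\Big(|\zeta(s)|+\int_s^t|F|\Big). \tag{9}$$
In particular, $|\psi|+\int D|\psi|\le e^{BT}$.

(a) Let $Q(t)=|w^*|+|z(t)|+\int_0^T|z|$. Apply (9) to $\theta$, with $D_0=w/\theta$. This bounds $\sup|\theta|+\int|w|$ by $C(|w^*|+\int|z|)$, and hence $|g-w|\le CQ$. Therefore
$$\frac d{dt}|w|\le D\,(CQ-|w|)\le C(1+Q)^3,$$
because $D\le C(1+w^2)$. All moments of $Q(t)$ are bounded, and (a) follows. The same estimate shows that the scalar equation is globally solvable for every forcing $z\in L^3[0,T]$.

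(b) Let $\Omega$ carry $(w^*,z)$ and let $\Omega'$ carry $(\xi,z')$. Add an independent Gaussian sequence to each space. The maps $m(t)\mapsto z'(t)$ and $r(t)\mapsto z(t)/\sqrt\delta$ preserve inner products. Extend them to isometries $I$ and $J$ using the new sequences.

For a unit vector $h'\in H'$, write $z=z^\perp+k\,Jh'$, where $k(s)=\sqrt\delta\langle r(s),h'\rangle$ and $Jh'$ is independent of $(w^*,z^\perp)$. The derivative of $w(t)$ with respect to $Jh'$ is $-\delta^{-1}D(t)(\psi k)(t)$, which is integrable. Gaussian integration by parts gives $\langle m,Jh'\rangle=-R_wk$. Thus $J^*m=-\sqrt\delta R_wr$, and
$$Xm=z'-R_wr=r+\xi.$$
Since $1-R_f=(1+R_w)^{-1}$, we also have
$$r=(1-R_f)(Im-\xi). \tag{10}$$
As $I^*\xi=0$, this gives $X^*r=(1-R_f)m+z/\delta=g$.

(c) Let $\epsilon(t)$ be the supremum of $|R_f-\tilde R_f|$ up to time $t$. Apply (9) to $\psi-\tilde\psi$, with $D_0=D$ and
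$$F=-(1-R_f)(D-\tilde D)\tilde\psi+(R_f-\tilde R_f)\tilde D\tilde\psi.$$
This gives $|\psi-\tilde\psi|(t,s)\le C\int_0^t(|D-\tilde D|+\epsilon)$. By (a),
$$|R_w-\tilde R_w|(t,s)\le C\sup\|D-\tilde D\|+C\int_0^t\epsilon.$$
The identity $R_f-\tilde R_f=(1-R_f)(R_w-\tilde R_w)(1-\tilde R_f)$ and Grönwall's inequality finish the proof. ∎

Define
$$K(t,s)=1-\int_s^tR_f(t',s)\,dt',\qquad\chi=\psi(1-R_f),\qquad\bar D=\delta^{-1}ED,\qquad\Sigma=\delta^{-1}E[D\chi D].$$

**Lemma A.5 (Positivity).** *For $M<\infty$,*
$$\chi=K-KD\chi,\qquad R_f=\delta^{-1}E[D\chi]=(\bar D-\Sigma)K,\qquad0\le\chi\le K\le1. \tag{11}$$
*Consequently $0\le R_f(t,s)\le\bar D(t)$ and $K(t,s)\ge\exp(-\int_s^t\bar D)$.*

*Proof.* Let $\partial^{-1}$ be the operator with kernel $1$. Then $K=\partial^{-1}(1-R_f)$ and $\psi=\partial^{-1}-KD\psi$. Multiplying on the right by $1-R_f$ gives the first identity. Also $R_f=R_w(1-R_f)=\delta^{-1}E[D\chi]$. Since
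$$\chi=(1+KD)^{-1}K=K(1+DK)^{-1},$$
we have $\chi=K-\chi DK$, and so $R_f=(\bar D-\Sigma)K$. Substituting this in $\chi=\partial^{-1}(1-R_f)(1-D\chi)$ yields
$$\partial_t\chi(t,s)=-(D(t)+\bar D(t))\chi(t,s)+\int_s^t\Sigma(t,t')\chi(t',s)\,dt',\qquad\chi(s,s)=1.$$

Both $D$ and $\chi$ have deterministic bounds, so $\chi$ is Lipschitz in $t$ with a deterministic constant. Suppose that almost surely $\chi\ge0$ for $s\le t\le t_0$. Then $\Sigma\ge0$ there, and the equation gives $\chi\ge e^{-C_MT}$ there. The Lipschitz bound extends nonnegativity by a time independent of $t_0$. Starting from $t_0=0$, we obtain $\chi\ge0$ on $[0,T]$.

It follows that $R_f\ge0$, so $K\le1$. The Neumann series for $K=\chi+\chi DK$ gives $K\ge\chi$. Finally, $-\partial_tK=R_f\le\bar DK$. ∎

**Lemma A.6.** *For $M<\infty$, the laws of $(w^*,\theta,g,Jr)$ and $(\xi,r,Im)$ under the $M$-flow are the same in all Gaussian designs.*

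*Proof.* The Euler scheme converges in $H$, so it suffices to treat its iterates. We claim that $\theta_k$ and $m_k$ are smooth Lipschitz functions of $(w^*,Jr_0,\dots,Jr_{k-1})$, and that $r_k$ is a linear function of $(\xi,Im_0,\dots,Im_k)$. We also claim that these functions, and the Gram matrices of the $m_j$ and of the $r_j$, do not depend on the design.

Gaussian integration by parts gives
$$J^*m_k=\sum_{j<k}E\Big[\frac{\partial m_k}{\partial(Jr_j)}\Big]r_j,\qquad I^*r_k=\sum_{j\le k}\frac{\partial r_k}{\partial(Im_j)}\,m_j.$$
Inserting these in $r_k=Xm_k-\xi$ and $g_k=X^*r_k$ proves both claims by induction. ∎

### A.4 Removing the Cutoff

**I. Existence.** Fix any Gaussian design. By Proposition A.3 and Lemmas A.4(b) and A.6, its $M$-flow solves the clipped DMFT equation, with $z=\sqrt\delta Jr$ and $z'=Im$. Lemmas A.2 and A.5 give
$$0\le R_f^M\le C\big(1+\sup_t\|w^M\|^2\big)\le C.$$
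Hence $R_w^M=\sum_{j\ge1}(R_f^M)^j$ is bounded too, and Lemma A.4 applies uniformly in $M$.

Clipping is active only where $|w^M|\ge a(T)M$, so $\sup_t\|\theta^M-\iota_M(\theta^M)\|\to0$. By (7), $\theta^M$ converges in $H$, uniformly in $t$. The moment bounds and the local Lipschitz continuity of $\phi$ and $\phi'$ give the same convergence for $w^M$ and $D^M$, and hence for $r^M$ and $g^M$.

Along a subsequence, $\theta^M=-\int g^M$ converges uniformly in time almost surely. By Fatou's lemma applied to $\sup_t|w^M|$, each limit path stays in a compact part of the domain of $\phi$. The responses converge by Lemma A.4(c). All equations therefore pass to the limit.

Thus *every* Gaussian design carries an $\infty$-flow that solves (3) and satisfies (10) and the conclusions of Lemma A.5.

**II. Uniqueness.** By Lemma A.4(b), any solution is an $\infty$-flow in some Gaussian design. By (7), it is the limit of the $M$-flows in that design. Lemma A.6 then determines its law, and Lemma A.4(c) determines its responses.

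**III. Convergence.** For fixed $M$, the processes $\theta^M$, $w^M$, $r^M$ and $g^M=-\dot\theta^M$ are Lipschitz in time as $L^2$-valued maps, uniformly in $d$. Proposition A.3 therefore gives their convergence in $\mathsf W_T$, using difference quotients for $g^M$.

It remains to compare $w$ with $w^M$ in the finite design. Write $o(1)$ for quantities that vanish as $d\to\infty$ and then $M\to\infty$, uniformly in time. Step I and Lemma A.4(a) give three facts:

- $\|\theta^M-\iota_M(\theta^M)\|=o(1)$;
- $\|(|w^M|+|g^M|)1_A\|=o(1)$ whenever $P(A)=o(1)$;
- $\big|\|r^M(t)\|^2-\|r^M(s)\|^2\big|\le C|t-s|+o(1)$.

By (7), $\|\theta-\theta^M\|=o(1)$. Let $h=w-w^M$. Since $w$ and $w^M$ are bounded in $H$ and $\phi$ is locally Lipschitz, there are events $A=A(t)$ with $P(A)=o(1)$ and $\sup_{A^c}|h|=o(1)$.

It follows that $\langle g^M,h\rangle=o(1)$. Hence $q(t)=\|Xh(t)\|^2$ has the two representations
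$$q=E[gw1_A]+o(1),\qquad q=\|r\|^2-\|r^M\|^2+o(1).$$
By (2), $|w|\le CD$, so
$$|E[gw1_A]|\le C\,E[Dg^2]^{1/2}\,\|w\|^{1/2}P(A)^{1/4}.$$
The first representation and (6) thus give $\int_0^Tq=o(1)$. The second gives $q(t)\le q(s)+C(t-s)+o(1)$ for $s\le t$. Since $q(0)=0$, these two statements imply $\sup_tq=o(1)$. Now (5) yields $\sup_t\|h\|=o(1)$, which proves convergence in $\mathsf W_T$.

Finally, $u(t)$ and $v(t)$ are Lipschitz functions of $w(t)$, because $U'/\phi'\le(2\phi')^{-1/2}$. Their time derivatives are bounded in $L^2([0,T];H)$. For coupled copies,
$$E\sup_t|u-\tilde u|^2\le2\int_0^T\|u-\tilde u\|\,\|\dot u-\dot{\tilde u}\|\,dt\to0,$$
and likewise for $v$. ∎

## B PROOF OF THEOREM 2

From now on, constants do not depend on time. By Theorem 1, statement 1 follows once we show that $\sup_{t\ge T}\|w(t)-w(T)\|\to0$ as $T\to\infty$, uniformly over finite designs and in one Gaussian design.

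### B.1 A Design Containing the Fixed Point

**Lemma B.1.** *System (4) has a solution, and $\tau$ determines $b$.*

*Proof.* In case (ii), $\tau^2=\sigma^2/(\delta-1)$. In the other cases, $\delta^{-1}E\,\Pi'(Y)+\lambda/b$ is jointly continuous and strictly decreasing in $b$, from a limit above $1$ to $0$. In case (iii) this uses $\Pi'=\phi'/(\phi'+b)$, evaluated at $\phi^{-1}(\Pi)$. The second equation of (4) therefore defines a continuous function $b(\tau)$.

Put $\hat w=\Pi(Y)$. Gaussian integration by parts gives
$$\delta\tau^2-\|\hat w-w^*\|^2=\delta\lambda\tau^2/b+E[(Y-\hat w)\hat w]-E[(Y-\hat w)w^*].$$
The left side is below $\sigma^2$ for small $\tau$. It suffices to show that it diverges as $\tau\to\infty$.

In case (i), the equation for $b$ forces $b=O(\tau)$. Hence the first term diverges, and $E|\hat w|\to\infty$. The other two terms sum to at least $b(E|\hat w|-E|w^*|)$.

In case (iii), the maps $s\mapsto\Pi(\tau s)/\tau$ are odd, nondecreasing and $1$-Lipschitz. Any limit point $F$ satisfies $E[GF(G)]=\delta\in(0,1)$, so it is neither zero nor the identity. Therefore $E[(G-F(G))F(G)]>0$. By compactness, the second term is at least $c\tau^2$, while the third is $O(\tau)$. ∎

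Fix a solution of (4). On a space $\Omega$ carrying $w^*$ and a Gaussian sequence starting with $G$, put $\hat w=\Pi(Y)$ and $\hat m=\hat w-w^*$. Choose $I$ as in Section A.1 and let $\rho=\xi-I\hat m$. By (4), $\|\rho\|^2=\delta\tau^2$. We can therefore choose $J$ with $J\rho=\sqrt\delta\,\tau G$. We call the result the *planted design*.

Integration by parts gives $\delta^{-1/2}J^*\hat m=(1-\nu)\rho$. Hence
$$\hat r:=X\hat w-y=-\nu\rho,\qquad X^*\rho=Y-\hat w,\qquad\hat g:=X^*\hat r=-\nu(Y-\hat w). \tag{12}$$
We shall prove that $w(t)\to\hat w$ in this design. The DMFT law is unique, so it then determines $\tau$ through the first equation of (4). This gives uniqueness for (4).

### B.2 Cases (ii) and (iii)

We have $\|Xh\|\ge c\|h\|$ if $\delta>1$, and $\|X^*h'\|\ge c\|h'\|$ if $\delta<1$. In finite designs this is Lemma A.1, applied to $X$ or its transpose. In Gaussian designs it is the triangle inequality, with $c=|1-\delta^{-1/2}|$. In either case the range of $X$ is closed, and $X^*$ is bounded below by $c$ on it.

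Let $r_0$ be the projection of $r$ on this range. Then $r-r_0$ is constant, and
$$-\frac12\frac d{dt}\|r_0\|^2=E[Dg^2]\ge\alpha^{2L-2}c^2\|r_0\|^2.$$
This proves the second assertion of Theorem 3. It also gives $E[Dg^2]^{1/2}\le-C\frac d{dt}\|r_0\|$. By (8), for $t'\ge t$,
$$\|\operatorname{arsinh}w(t')-\operatorname{arsinh}w(t)\|\le C\|r_0(t)\|. \tag{13}$$
In particular, $\operatorname{arsinh}w$ stays bounded in $H$. Apply (5) with $A=\{\max(|w(t)|,|w(t')|)>B\}$ for a large constant $B$. This gives
$$\|w(t')-w(t)\|\le C\|r_0(t)\|\le Ce^{-ct}.$$

In case (ii), the limit solves $X^*(Xw-y)=0$, which has only one solution. In case (iii), it satisfies $Xw=y$ and $\phi^{-1}(w)\in\operatorname{ran}X^*$. These are the optimality conditions of the interpolant in the table. Two solutions satisfy $\langle\phi^{-1}(w)-\phi^{-1}(\tilde w),w-\tilde w\rangle=0$, so they coincide. In the planted design, (12) shows that $\hat w$ meets the respective conditions.

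### B.3 Case (i)

**A Lyapunov Function.** In a finite design, let $\hat w$ minimize $\frac12\|Xw-y\|^2+\lambda E|w|$. Comparison with $0$ bounds $E|\hat w|$ and $\|X\hat w\|$, so $\|\hat w\|\le C$ by (5). In both the finite and the planted design, $\hat g=X^*(X\hat w-y)$ satisfies $|\hat g|\le\lambda$, and $\hat g=-\lambda\operatorname{sign}\hat w$ where $\hat w\ne0$. Set
$$h=w-\hat w,\qquad x_\pm=\tfrac{\alpha^2}2e^{-\lambda t\pm\theta},\qquad\hat x_\pm=\hat w^\pm,\qquad\Delta_\pm=\lambda\pm\hat g\ge0.$$
Then $w=x_+-x_-$, $D=x_++x_-$, $\dot x_\pm=-x_\pm(\lambda\pm g)$ and $\Delta_\pm\hat x_\pm=0$. The loss minus the Lasso objective at $\hat w$ is the nonincreasing function
$$\mathcal E=\tfrac12\|Xh\|^2+\sum_\pm E[\Delta_\pm x_\pm].$$

We use the standard relative entropy of mirror descent. Let $\mathrm{kl}(\hat x,x)=\hat x\log(\hat x/x)-\hat x+x$ and $V=\sum_\pm E\,\mathrm{kl}(\hat x_\pm,x_\pm)$. Then $V(0)\le C$ and
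$$-\dot V=\|Xh\|^2+\sum_\pm E[\Delta_\pm x_\pm]\ge\mathcal E,\qquad\text{so}\qquad\int_0^\infty\mathcal E\le C,\quad\mathcal E(t)\le\frac Ct. \tag{14}$$

**From the Loss to the Parameters.** By (14), $\|g(t)-\hat g\|\le Ct^{-1/2}$ in both designs. Theorem 1 then shows that the empirical law of $\hat g$ converges to its planted law.

In the planted design, let $S=\{|Y|>b\}$. Then $P(|\hat g|=\lambda)=P(S)=\delta(1-\nu)<\delta$. Hence there are $\epsilon>0$ and $s<\delta$ such that $A=\{|\hat g|\ge\lambda-\epsilon\}$ has probability at most $s$ in finite designs.

Off $A$ we have $\hat w=0$ and $\Delta_\pm\ge\epsilon$, so $E[|h|1_{A^c}]\le\mathcal E/\epsilon$. For a large constant $B$, the event $A\cup\{|h|>B\mathcal E\}$ thus has probability at most $(s+\delta)/2$. By (5) and $\mathcal E\le C$,
$$\|h(t)\|^2\le C\mathcal E(t). \tag{15}$$
This proves statement 2. It also gives, for $t'\ge t$,
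$$\|w(t)-w(t')\|^2\le C\big(\mathcal L(t)-\mathcal L(t')+1/t'\big).$$
By Theorem 1, the last inequality passes to the planted design. There $w(t)$ has a limit, and $\|w(t)-w(\infty)\|^2\le C\mathcal E(t)$. Statement 1 follows.

**Identifying the Limit.** By (14), $h=w(\infty)-\hat w$ vanishes off $S$ and satisfies $Xh=0$. Write $h=h_0+h_1$ with $h_0=E[h\mid w^*,G]$. Let $\mathsf P$ be the projection onto $\rho^\perp$.

For a unit vector $h'\perp\rho$, the variable $Jh'$ is independent of $(w^*,G)$. Hence $\langle h,Jh'\rangle=\langle h_1,1_SJh'\rangle\le P(S)^{1/2}\|h_1\|$. Since $Xh=0$, this gives
$$\|\mathsf PIh\|^2=\delta^{-1}\|\mathsf PJ^*h\|^2\le(1-\nu)\|h_1\|^2.$$
On the other hand,
$$\|\mathsf PIh\|^2=\|h\|^2-\frac{\langle h_0,\hat m\rangle^2}{\sigma^2+\|\hat m\|^2}\ge\|h_1\|^2+\frac{\sigma^2}{\delta\tau^2}\|h_0\|^2.$$
As $\nu>0$, we conclude that $h=0$. In particular, (15) holds in the planted design.

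### B.4 Failure at $\lambda=0$, $\delta=1$

Each finite trajectory is bounded, by (13) with constants depending on $d$. It suffices to show that the DMFT trajectory is unbounded in $H$, since $\mathsf W_\infty$ is then infinite.

Suppose it is bounded. By (2) and (6), $\int_0^\infty\|g\|^2<\infty$. Hence some weak limit point $\hat m$ of $m(t)$ satisfies $X^*\hat r=0$, where $\hat r=X\hat m-\xi$. Then $\|I^*\hat r\|=\|J\hat r\|=\|\hat r\|$, so $\hat r$ lies in the range of $I$ and is orthogonal to $\xi$. It follows that
$$\|\hat r\|^2=\langle X^*\hat r,\hat m\rangle-\langle\hat r,\xi\rangle=0.$$
Thus $J^*\hat m=\xi-I\hat m$, which gives $\|\hat m\|^2\ge\sigma^2+\|\hat m\|^2$. This is a contradiction. ∎

## C PROOF OF THEOREM 3

Only case (i) remains. We work in the planted design, where $\mathcal L(t)-\mathcal L(\infty)=\mathcal E(t)$. The two signs are handled identically, so we treat $x=x_+$, $\hat x=\hat x_+$ and $\Delta=\Delta_+$. With $\mu=\nu(Y-b)$,
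$$\hat x=\mu^+/\nu,\qquad\Delta=\min(\mu^-,2\lambda).$$
We have $x=w^++\min(x_+,x_-)$. This minimum is at most $\alpha^2/2$, and its mean is at most $\mathcal E/(2\lambda)$. Hence (15) gives $\|x-\hat x\|^2\le C\mathcal E$.

Let $\Lambda=1+|w^*|+|G|$. Write $Z\prec\epsilon$ if
$$E[|Z|^q\mid w^*,G]^{1/q}\le C_q\Lambda^2\epsilon\qquad\text{for every }q\ge1.$$
We repeatedly use the fact that each measure $E[\Lambda^q;\,\mu\in\cdot\,]$ has a bounded density. This holds because $\tau>0$ and $P_*$ has all moments.

### C.1 A Lower Bound on the Memory Kernel

Fix $s_0\le t$, and let $k_*=\inf_{s_0\le s\le t}K(t,s)$, which is positive by Lemma A.5. For $s\in[s_0,t]$, the relation $\chi=K-KD\chi\ge0$ gives $k_*\int_s^tD(t')\chi(t',s)\,dt'\le K(t,s)$. By (11),
$$1-K(t,s)\le\delta^{-1}E\min\Big(\frac{K(t,s)}{k_*},\int_{s_0}^\infty D\Big).$$
Let $K(t,s)$ approach $k_*$ and recall that $P(S)=\delta(1-\nu)$. We obtain
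$$K(t,s)\ge\nu-\delta^{-1}E\Big[1_{S^c}\min\Big(1,\int_{s_0}^\infty D\Big)\Big],\qquad s_0\le s\le t. \tag{16}$$
By (14), $\int_0^\infty D<\infty$ almost surely off $S$. The right side of (16) is therefore at least $\nu/2$ for a suitable $s_0$.

For $s<s_0\le t$, variation of constants in $\partial_tK=-\bar DK+\Sigma K$, with $\Sigma\ge0$, gives $K(t,s)\ge K(t,s_0)K(s_0,s)$. Together with Lemma A.5, this shows that $K\ge k_0$ everywhere, for a constant $k_0>0$.

### C.2 Pathwise Estimates

Put $\nu(t)=1-\int_0^tR_f(t,s)\,ds$. Pairing (10) and (12) with $\xi$ gives $|\nu(t)-\nu|\le\|Xh(t)\|/\sigma$. Since $z=\sqrt\delta J(\hat r+Xh)$, the DMFT equation becomes
$$\dot\theta=\nu Y+f-(1-R_f)w,\qquad f(t)=(\nu(t)-\nu)w^*-\delta^{-1/2}JXh(t). \tag{17}$$
Gaussian conditioning gives $f(t)\prec\sqrt{\mathcal E(t)}$ and $f(t)^2\prec\mathcal E(t)$.

Because $R_f\ge0$ and $w$ has the sign of $\theta$, we have $\frac d{dt}\theta^\pm\le(\pm\nu Y+|f|)^+-(1-R_f)w^\pm$. Integrating gives
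$$\theta^\pm(t)+(Kw^\pm)(t)\le\int_0^t(\pm\nu Y+|f|)^+. \tag{18}$$
On $\Omega_+=\{Y\ge b/2\}$ we have $(|f|-\nu Y)^+\le f^2/\lambda$. Also $x_-\le w^-+\frac{\alpha^2}2e^{-\lambda t}$. By (14), (18) and $K\ge k_0$,
$$\sup_t\theta^-+\int_0^\infty x_-\prec1\qquad\text{on }\Omega_+. \tag{19}$$

Let $Z(t)=\int_0^t|f|+\int_0^\infty x_-$. On $\Omega_+$,
$$Z(t)\prec\bar Z(t):=1+\int_0^t\sqrt{\mathcal E}.$$
By (17), $\frac d{dt}\log x\ge\mu-x-|f|-R_fw^-$, and $\int_0^t(|f|+R_fw^-)\le Z(t)$. Solving the resulting linear inequality for $1/x$ gives
$$\frac1{x(t)}\le e^{Z(t)}\Big(\frac2{\alpha^2}e^{-\mu t}+\int_0^te^{-\mu s}ds\Big).$$
Hence there is $\beta\in(0,1)$ such that $x(t)\ge\beta\hat xe^{-Z(t)}$ for $t\ge1$.

### C.3 The Exponent

Let $t\ge1$ and $A=\{x<\beta\hat x\}$, so that $E[\mu^21_A]\le C\mathcal E$. For $\mu>0$, treating $A$ and $A^c$ separately gives
$$\mathrm{kl}(\hat x,x)\le C\min\Big(|x-\hat x|,\frac{(x-\hat x)^2}{\hat x}\Big)+\hat xZ1_A. \tag{20}$$
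For $\mu\le0$, we have $\mathrm{kl}(\hat x,x)=x$. For $0<\epsilon\le1$, Hölder's inequality gives
$$E[\mu Z1_A;\mu>\epsilon]\le E[\mu^21_A]^{3/4}E[\mu^{-2}Z^4;\mu>\epsilon]^{1/4}\le C\bar Z\mathcal E^{3/4}\epsilon^{-1/4}.$$
Using $\Delta\ge c\epsilon$ on $\{\mu<-\epsilon\}$, we obtain
$$\begin{aligned}
E[\mathrm{kl}(\hat x,x);|\mu|>\epsilon]&\le C\mathcal E/\epsilon+C\bar Z\mathcal E^{3/4}\epsilon^{-1/4},\\
E[\mathrm{kl}(\hat x,x);|\mu|\le\epsilon]&\le C\sqrt{\epsilon\mathcal E}+C\bar Z\epsilon^2.
\end{aligned}\tag{21}$$
The choice $\epsilon=(\mathcal E/\mathcal E(0))^{1/3}$ gives $V\le C\bar Z\mathcal E^{2/3}$. By (14), $\frac d{dt}V^{-1/2}\ge c\bar Z^{-3/2}$. For $t\ge2$, it follows that
$$V(t)\le C\bar Z(t)^3t^{-2},\qquad\mathcal E(2t)\le V(t)/t\le C\bar Z(t)^3t^{-3}.$$
Starting from $\mathcal E\le C/t$, this gives $\mathcal E\le Ct^{-3/2}$ and then $\mathcal E\le Ct^{-9/4}$. Thus $\bar Z$ is bounded, and
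$$V(t)\le Ct^{-2},\qquad\mathcal E(t)\le Ct^{-3}. \tag{22}$$

### C.4 Decay of Memory

Let $K_\infty(s)=\lim_{t\to\infty}K(t,s)$, and define
$$k(t,s)=K(t,s)-K_\infty(s)=\int_t^\infty R_f(t',s)\,dt',\qquad\bar k(\ell)=\sup_sk(s+\ell,s).$$

**Lemma C.1.** *As $t\to\infty$, $\int_0^t|K_\infty-\nu|=O(\log t)$. Moreover, $\bar k(\ell)\le C\ell^{-\beta'}$ for some $\beta'\in(0,1)$.*

*Proof.* We have $E[1_{S^c}\int_t^\infty D]\le\int_t^\infty V\le C/t$. Hence (16) gives $K_\infty(t)\ge\nu-C/t$. On the other hand,
$$\int_0^tK_\infty\le\int_0^tK(t,s)\,ds=\int_0^t\nu(s)\,ds=\nu t+O(1).$$
These two bounds prove the first claim.

Letting the first time tend to infinity in $KD\chi\le K$ gives $\int_s^\infty K_\infty D\chi(\cdot,s)\le K_\infty(s)$. Therefore
$$\chi(t,s)\ge k(t,s)+\int_t^\infty K_\infty D\chi(\cdot,s)-\int_s^tk(t,\cdot)D\chi(\cdot,s).$$
Apply $\delta^{-1}E[1_S\,\cdot\,]$. The first term on the right gives $(1-\nu)k(t,s)$, and the second gives at least $\nu k(t,s)-C/t$. Thus
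$$k(t,s)\le\delta^{-1}E[1_S\chi(t,s)]+\frac Ct+\int_s^tk(t,t')R_f(t',s)\,dt'. \tag{23}$$
Since $|\hat w|\le D+|h|$ and $0\le\chi\le1$, we have for every $\epsilon>0$
$$E[1_S\chi(t,s)]\le C\epsilon+\epsilon^{-1}\big(\delta R_f(t,s)+\|h(t)\|\big).$$

For $\ell\ge1$, take $\epsilon=\ell^{-1/2}$ and average (23) over $t\in[s+2\ell,s+3\ell]$. The first two terms contribute at most $C\ell^{-1/2}$.

Split the remaining integral at $s+\ell$ and $t-\sqrt\ell$. The total mass of $R_f(\cdot,s)$ is at most $1-k_0$, and its mass beyond $s+\ell$ is at most $\bar k(\ell)$. The last piece averages to at most $\ell^{-1/2}$. Consequently,
$$\bar k(3\ell)\le C\ell^{-1/2}+\min\Big\{(1-k_0)\bar k(\sqrt\ell),\ \big(1-k_0+\bar k(\sqrt\ell)\big)\bar k(\ell)\Big\}.$$
The first entry of the minimum forces the nonincreasing function $\bar k$ to tend to zero. The second then gives $\bar k(3\ell)\le C\ell^{-1/2}+(1-k_0/2)\bar k(\ell)$ for large $\ell$. Iterating proves the second claim. ∎

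### C.5 The Constant

Define $W(t)=\mathrm{kl}(\hat x,x(t))+\Delta\int_t^\infty x$, and let $W_-$ be its counterpart for the other sign. By (14) and (22),
$$2\int_t^\infty\mathcal E=EW(t)+EW_-(t). \tag{24}$$

**Scaling Limit.** By (19) and (22), on $\Omega_+$,
$$\Xi:=\sup_t\theta^-+\int_0^\infty x_-+\int_0^\infty(1+t)^{1/4}|f|\,dt\prec1.$$
Integrating (17) gives $\log x(t)=\zeta(t)+\mu t-Q(t)-\omega(t)$, where
$$\zeta=\log\frac{\alpha^2}2+\int_0^tf+Kx_-,\qquad Q=\int_0^tK_\infty x,\qquad\omega=kx\ge0.$$
Here $|\zeta|\le C+\Xi$. Also $\zeta(t)$ converges as $t\to\infty$, uniformly where $\Xi$ is bounded, because $x_-(t)\le Ce^{\Xi-\lambda t}$ and $\bar k\to0$. Differentiating $e^Q$ gives
$$e^{Q(t)}=1+\int_0^tK_\infty(s)\,e^{\zeta(s)+\mu s-\omega(s)}\,ds. \tag{25}$$
This bounds $Q(t)$, and hence $\int_0^tx\le Q(t)/k_0$. By Lemma C.1,
$$\frac1t\int_0^t\omega\le Ct^{-\beta'}\big(1+\Xi+\mu^+t+\log(1+t)\big). \tag{26}$$

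Put $t=T\bar t$ and $\bar\mu=T\mu$, and let $T\to\infty$. Fix $B'\ge B\ge1$, and consider
$$\mathcal G=\{\Xi\le B',\ 1/B'\le|\bar\mu|\le B\},$$
which lies in $\Omega_+$ for large $T$. Uniformly on $\mathcal G$, the functions $\omega$, $\zeta-\zeta(\infty)$ and $K_\infty-\nu$ tend to zero in $L^1(d\bar t)$ on bounded intervals. By (25),
$$T^{-1}e^{Q(T\bar t)-\zeta(\infty)}-\nu\int_0^{\bar t}e^{\bar\mu s}ds\to0$$
locally uniformly in $\bar t$. Therefore, in $L^1_{\rm loc}([1,\infty))$,
$$\log\big(Tx(T\bar t)\big)-\log\frac{\bar\mu}{\nu(1-e^{-\bar\mu\bar t})}\to0.$$
Since $Q$ is increasing, we also have $Tx(T\bar t)\le C_{B'}e^{\bar\mu\bar t}$ for $\bar t\ge1$. This controls the integral in $W$, which is present only when $\bar\mu<0$. Substituting in $W$, we obtain in the same sense
$$TW(T\bar t)-\frac{F(\bar\mu\bar t)}{\nu\bar t}\to0,\qquad F(s)=\frac{|s|}{e^{|s|}-1}+s\log(1-e^{-|s|}). \tag{27}$$
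The second term of $F$ is odd, so $\int_{\mathbb R}F=\pi^2/3$.

**The Remaining Coordinates.** We show that $T^2E[W(T\bar t);\mathcal G^c]$ vanishes, uniformly in $\bar t\ge1$, as $T\to\infty$, then $B'\to\infty$, and then $B\to\infty$.

First consider the $\mathrm{kl}$ term. By (21), the event $\{|\bar\mu|>B\}$ contributes at most $CB^{-1/4}$. The rest of $\mathcal G^c$ has probability at most $C_B/(B'T)$. By (20), (22) and Cauchy–Schwarz, it contributes at most $C_B/\sqrt{B'}$.

Next consider $\Delta\int_T^\infty x$ on $\Omega_+\cap\{\mu<0\}$. Jensen's inequality on $[0,T/2]$, together with (25) and (26), gives $e^{Q(T)}\ge Te^{-C(1+\Xi)-|\bar\mu|/2}$. Also $e^{Q(\infty)}-e^{Q(T)}\le T|\bar\mu|^{-1}e^{C+\Xi-|\bar\mu|}$. Since $k_0\int_T^\infty x\le Q(\infty)-Q(T)$,
$$T\Delta\int_T^\infty x\le C|\bar\mu|\log\Big(1+\frac{e^{C(1+\Xi)-|\bar\mu|/2}}{|\bar\mu|}\Big)\le\frac{C(1+\Xi)^4}{(1+|\bar\mu|)^2}.$$
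This bound is integrable in $\bar\mu$, and $\Xi\prec1$. The contribution of $\mathcal G^c\cap\Omega_+$ therefore vanishes.

Finally, off $\Omega_+$, (18) gives $x(t)\le C\exp(-\lambda t/2+\int_0^\infty|f|)$. The integral has all moments, and $\|x(t)\|\le C$. Splitting according to whether the integral exceeds $\lambda t/4$ shows that $E[x(t);\Omega_+^c]$ decays faster than every power of $t$.

**Conclusion.** The density of $\mu$ is continuous and equals $p(b)/\nu$ at zero. By (24) and (27), for every $\bar t_0>1$,
$$\int_1^{\bar t_0}2T^2\Big(\int_{T\bar t}^\infty\mathcal E\Big)\,d\bar t\ \longrightarrow\ c_\infty\int_1^{\bar t_0}\frac{d\bar t}{\bar t^{\,2}},\qquad c_\infty=\frac{\pi^2}{3}\,\frac{p(b)+p(-b)}{\nu^2}.$$
Since $\int_t^\infty\mathcal E$ is monotone, letting $\bar t_0\downarrow1$ gives $\int_t^\infty\mathcal E\sim c_\infty/(2t^2)$. Since $\mathcal E$ is also monotone, comparing it with its averages over $[t/\bar t_0,t]$ and $[t,\bar t_0t]$ gives $\mathcal E(t)\sim c_\infty t^{-3}$. Substituting $\nu=\lambda/b$ completes the proof. ∎
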